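# Mobility Offer Allocations with Upgrades: A Square-Root Law for Spare Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corporate fleets are often ordered into classes, and a traveler may be upgraded to a better class than requested. Deciding whether such a fleet can serve a given set of trips is NP-complete. We ask how many spare vehicles compensate for this hardness, assuming that each trip has one journey interval that is the same for all vehicles. For a fleet of $m$ vehicles, the answer is $m^{1/2+o(1)}$.

Whenever the linear programming relaxation of the vehicle class model is feasible, a deterministic polynomial-time algorithm serves all trips with $O(\sqrt m\log^{3/2}m)$ spare vehicles of the best class. This bound does not depend on the number of trips or classes. The relaxation can be short by $\Omega(\sqrt m)$ vehicles. Unless P = NP, no polynomial-time algorithm serves all feasible instances with $m^{1/2-\varepsilon}$ spare vehicles.

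With $n$ trips, free upgrades and arbitrary taxi fares, $O(\sqrt{m\log(mn)})$ spare vehicles attain the cost of the relaxation. For $q$ unordered classes with arbitrary costs, $\Theta(q)$ additional vehicles per class are needed for this in the worst case.

## 1. Introduction

In the mobility offer allocation problem (MOAP) of Knopp, Biesinger and Prandtstetter [12], employees book trips and a central system assigns pool cars or other modes of transport. The problem cannot be approximated within any factor unless P = NP. Nevertheless, once equal cars are grouped into classes, the integer program of [12] solves their real-world based instances within seconds. That model also covers *upgrades*, by giving each demand an offer for every class at least as good as the requested one.

### 1.1 Spare Vehicles in an Upgrade Hierarchy

The inapproximability result treats the fleet as rigid, whereas a fleet manager can keep a few extra cars. This suggests the following question.

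> A hierarchical fleet of $m$ vehicles can serve all demands, perhaps only fractionally. How many spare vehicles does an efficient dispatcher need in order to serve them all?

Two effects compete. Merging every $\kappa$ vehicles of similar quality into one class costs $\kappa$ spare vehicles. Each of the $m/\kappa$ merged classes then needs its own reserve to absorb rounding errors. We show that a polylogarithmic reserve suffices however long the planning horizon is, and that the resulting balance at $\kappa\approx\sqrt m$ cannot be avoided.

### 1.2 Related Work

With a single class, the problem is a minimum cost flow problem [2]. With arbitrary admissible vehicles it is NP-hard [2] and W[1]-hard in $m$ [9]. The ordered case is known as hierarchical interval scheduling and is NP-complete for three classes; see the survey [13]. In graph terms it is $\mu$-coloring of interval graphs [6].

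The closest approximation results concern buying a cheapest hierarchical fleet, also known as max-coloring of interval graphs. There are factor-2 algorithms [4, 16] and a polynomial-time approximation scheme by Nonner [15]. Hwang [10] gives an efficient approximation scheme for balancing interval loads on a fixed number of machines. All these guarantees are multiplicative. We know of no earlier bound of the form $m^{1-\Omega(1)}$ on the number of spare vehicles, and of no polynomial lower bound.

Several of our tools are borrowed:

- Lemma 4 adapts Bohus's argument for the discrepancy of permutations [5].
- Merging classes resembles the grouping of Karmarkar and Karp [11].
- Lemma 2 is folklore, and Lemma 3 is in the spirit of Gyárfás's layering of overlap graphs [8].
- Theorem 5 combines bitwise rounding [14] with the adversary for the online carpool problem [1]. A related use of bitwise rounding in scheduling appears in [3].

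The new ingredients are the amplification in Lemma 1, the one-sided rounding in Lemma 5, and the renewal of reserves in Algorithm 1.

### 1.3 Contributions and Structure of this Paper

Consider hierarchical instances with at most $q$ classes, at most $m$ vehicles, vehicle-independent intervals and a feasible relaxation. Let $s(q,m)$ be the number of spare vehicles they need in the worst case. For $q,m\ge8$ we prove
$$\Omega\big(\min\{q,\sqrt m\}\big)\;\le\; s(q,m)\;\le\; O\big(\min\{q\log^3m,\ \sqrt m\log^{3/2}m\}\big).$$
The upper bound is algorithmic, and its exponent $1/2$ is optimal among polynomial-time algorithms unless P = NP.

Section 2 defines the problem and proves both lower bounds. Section 3 decomposes the conflict graph into small nested blocks, and Section 4 presents the algorithm. Section 5 treats costs and unordered classes, and derives an additive guarantee for max-coloring. Section 6 concludes.

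## 2. Problem Description and Complexity

### 2.1 Formal Problem Description

We are given $n$ *demands*. Demand $d$ has a *journey interval* $T_d=[a_d,b_d)$ and is *active* at the times in $T_d$. At most $\omega$ demands are active simultaneously.

The fleet consists of $m\ge2$ individually listed vehicles in classes $1,\dots,q$. Class $1$ is the best, and class $j$ has $k_j\ge1$ vehicles. Demand $d$ has a *bound* $\mu_d$ and accepts the classes $1,\dots,\mu_d$. An *allocation* gives every demand an accepted vehicle so that overlapping demands receive different vehicles. A *spare vehicle* is an additional vehicle of class $1$.

A *fractional assignment* is a vector $x\ge0$ with $\sum_jx_{dj}=1$ for all $d$, and $x_{dj}=0$ for $j>\mu_d$. Its *loads* are
$$\ell_j(x,t)=\sum_{d:\,t\in T_d}x_{dj},\qquad \ell_{\le j}(x,t)=\sum_{i\le j}\ell_i(x,t).$$
We identify integral assignments with maps from demands to classes. An instance is *LP-feasible* if some fractional assignment satisfies
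$$\ell_j(x,t)\le k_j\qquad\text{for all } j,t. \tag{1}$$
This is the relaxation of the vehicle class model of [12]. It implies $\omega\le m$.

### 2.2 Discussion

Loads change only at endpoints of intervals, so only finitely many times matter. A *chain* is a set of demands with pairwise disjoint intervals. Demands of which at most $k$ are simultaneously active can be split greedily into $k$ chains. An integral assignment satisfying (1) therefore yields an allocation.

Throughout, all offers of a demand have the same interval, as in the hardness proof of [12]. Alternative dates and vehicle-dependent travel times are not covered.

### 2.3 Complexity

A *network* consists of *tracks* $1,\dots,g$, a sequence $X_1,\dots,X_C$ of sets of tracks, and a permutation $\pi$ of the tracks. It is *solvable* if $\pi=\pi_C\circ\dots\circ\pi_1$ for permutations $\pi_c$ that fix all tracks outside $X_c$. Deciding solvability is the word problem for products of symmetric groups, which is NP-complete [7]. By appending singletons, we may assume that every track lies in some $X_c$.

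For a network and an integer $h\ge1$, define an instance $I_h$ as follows.

- There are $h^2$ *copies* $i=0,\dots,h^2-1$ of the tracks. Each track of each copy spans $[0,T)$, where $T=2h^2(C+1)$.
- In copy $i$, the tracks in $X_c$ are cut at time $2h^2c+i$. The resulting segments are the demands.
- The classes are the pairs $(a,\lambda)$ with $1\le a\le g$ and $0\le\lambda<h$, in any fixed order. Each has $h$ vehicles, so $q=gh$ and $m=gh^2$.
- In copy $i$, the first demand of track $a$ and the last demand of track $\pi(a)$ have bound $(a,\,i\bmod h)$. All other demands accept every class.

**Lemma 1.** *If the network is solvable, then $I_h$ has an allocation. Otherwise, every allocation needs at least $h/(2(g+C+1))$ spare vehicles.*

*Proof.* Suppose the network is solvable. For each $a$ and $i$, send a vehicle of class $(a,i\bmod h)$ through copy $i$, starting on track $a$ and following $\pi_1,\dots,\pi_C$. This uses exactly $h$ vehicles of each class.

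Conversely, consider an allocation with $s<h/(2(g+C+1))$ spare vehicles. Call a first or last demand *upgraded* if its vehicle has a better class than its bound. The best $j$ classes contain $hj+s$ vehicles. At time $0$, exactly $hj$ of them serve first demands whose bounds lie among these classes. So at most $s$ first demands with any given bound are upgraded, and at most $sq$ in total. The same holds for last demands.

Exactly $m$ demands are active at every time in $[0,T)$, so the total idle time of all vehicles is $sT$. At most $sT/h$ vehicles are idle for total time $h$ or more. Call a vehicle *regular* if it is idle for less than $h$ and serves no upgraded demand. The number of irregular vehicles is at most
$$2sq+sT/h=2sh(g+C+1)<h^2.$$
Hence, in some copy $i$, all $g$ first demands are served by regular vehicles.

Consider the one that starts on track $a$. It has class $(a,i\bmod h)$. It also serves a last demand, since only last demands are active during the final $h^2$ time units. Suppose it finishes a demand at time $2h^2c+i'$ and starts its next one at time $2h^2c'+i''$. It waits less than $h$, so $c'=c$ and the waiting time is $i''-i'\ge0$. Thus its copy index increases by exactly its idle time, and it ends in a copy $i^*$ with $i\le i^*<i+h$.

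Its last demand is not upgraded, so that demand has bound $(a,i\bmod h)$. This forces $i^*=i$, and the demand lies on track $\pi(a)$. Therefore none of these $g$ vehicles ever waits or leaves copy $i$. At time $2h^2c+i$ they are permuted within $X_c$, and these permutations solve the network. ∎

**Theorem 1.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish instances that have an allocation from instances that have none even with $\lfloor m^{1/2-\varepsilon}\rfloor$ spare vehicles. This holds for instances with $n\le m^2$.*

*Proof.* Put $M=2(g+C+1)$, $k=\lceil1/\varepsilon\rceil$ and $h=M^k$. Then $I_h$ has polynomial size, and $n\le m(C+1)\le m^2$. Since $m\le h^{2+1/k}$, we have
$$m^{1/2-\varepsilon}\le h^{1-3/(2k)}<h/M.$$
Now apply Lemma 1. ∎

If every demand is also offered a taxi at cost $1$, and vehicles cost $0$, it follows that MOAP remains inapproximable within any factor with this many spare vehicles.

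### 2.4 Example

The same construction bounds the strength of the relaxation unconditionally.

**Theorem 2.** *For every $h\ge1$, there is an LP-feasible instance with $q=8h$ classes and $m=8h^2$ vehicles that needs at least $h/50$ spare vehicles.*

*Proof.* We use a truncated Beneš network. The tracks are the triples $(u,v,w)\in\mathbb F_2^3$. There are four rounds, each consisting of the four pairs of tracks that differ only in one given coordinate. These coordinates are the third, the first, the second, and again the third. So $g=8$ and $C=16$. Let
$$\pi(u,v,w)=(w,\ u+vw,\ v),$$
which is a permutation.

There are exactly two routes from $(u,v,w)$ to its image, one for each $\sigma\in\mathbb F_2$:
$$(u,v,w)\to(u,v,\sigma)\to(w,v,\sigma)\to(w,u+vw,\sigma)\to\pi(u,v,w).$$
After each round, every track lies on exactly two of these sixteen routes. In every copy of $I_h$, split each vehicle equally between its two routes. This gives a fractional assignment satisfying (1).

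In a solution of the network, two starting tracks must choose different values of $\sigma$ in each of the following cases:

- They differ only in $w$ (first round).
- They differ only in $u$ (second round).
- They are $(u,0,w)$ and $(u+w,1,w)$ (third round).

These conditions contain the odd cycle $000,\,001,\,111,\,110,\,010$. So the network is unsolvable, and Lemma 1 applies. ∎

## 3. Layers in Conflict Graphs

For a vector $y$ indexed by demands, write $y(t)=\sum_{d:\,t\in T_d}y_d$.

**Lemma 2.** *Let $y\ge0$ and $0\le f(t)\le\min\{b,y(t)\}$ for all $t$. In polynomial time one can find $z$ with $0\le z\le y$ and $f(t)\le z(t)\le2b$ for all $t$. If $y$ and $f$ are integral, so is $z$.*

*Proof.* Start from $z=y$. Decrease each $z_d$ in turn as far as the constraints $z_d\ge0$ and $z(t)\ge f(t)$ allow. This preserves integrality. Afterwards, every demand with $z_d>0$ is active at a *tight* time, at which $z(t)=f(t)\le b$. If such a demand is active at $t$, it is also active at the nearest tight time to the left or to the right of $t$, where $t$ itself is allowed. Hence $z(t)\le2b$. ∎

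The next lemma is the reason why our bounds do not depend on $n$.

**Lemma 3.** *In polynomial time, the demands can be partitioned into layers $D_1,D_2,\dots$, and each layer into blocks, as follows.*

1. *Every block has at most $3\omega^2$ demands.*
2. *Every block lies within an interval $Z$, called its window. The windows of one layer are disjoint.*
3. *If $Z$ is a window of $D_i$, then the interval of every demand in $D_1\cup\dots\cup D_{i-2}$ either contains $Z$ or is disjoint from $Z$.*

*Proof.* Say that $d$ *crosses* a point $p$ if $a_d<p<b_d$. Let $Q_0=\{\min_d a_d,\max_d b_d\}$ and $D_0=\emptyset$. While some demand is in no layer, perform the following step for $i=1,2,\dots$

Obtain $Q_i$ from $Q_{i-1}$ by adding all endpoints of demands in $D_{i-1}$, together with the midpoint of one remaining demand. Let $D_i$ consist of the remaining demands that cross a point of $Q_i$. This set is nonempty, so there are at most $n$ steps.

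A demand in $D_i$ crosses no point of $Q_{i-1}$. It therefore lies in an interval $Z=[p,p')$ between consecutive points of $Q_{i-1}$. These intervals are the windows, and they define the blocks. Property 3 holds because $Q_{i-1}$ contains all endpoints of demands in $D_1,\dots,D_{i-2}$.

Every demand in $D_{i-1}$ crosses a point of $Q_{i-1}$. If it has an endpoint in the interior of $Z$, it therefore crosses $p$ or $p'$, and it has only one such endpoint. So the interior of $Z$ contains at most $2\omega+1$ points of $Q_i$. Each demand of the block crosses one of them, and hence the block has at most $\omega(2\omega+1)\le3\omega^2$ demands. ∎

## 4. Solution Approach

Each block is small enough to be rounded with polylogarithmic error. However, many blocks can be nested inside one another, and their errors could add up. To prevent this, we round each block so that it never uses more *good* vehicles than the fractional assignment does. A vehicle borrowed from the reserve can then be replaced by one that is at least as good.

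### 4.1 Rounding a Block

**Lemma 4.** *Let $x$ be a fractional assignment of $N$ demands to $q$ classes, with arbitrary linear costs. Let $\mathcal A$ be a family of sets of classes such that each class lies in at most $L\ge1$ of them. In polynomial time one can find an integral assignment within the support of $x$ that costs no more than $x$. At every time, it changes the total load of each $A\in\mathcal A$ by at most $8L\,(1+\log_{4/3}(Nq))$.*

*Proof.* We work in phases and never change a variable that is already integral. Suppose $U$ variables are fractional.

For $A\in\mathcal A$, each fractional $x_{dj}$ with $j\in A$ gives two *events*: the term $+x_{dj}$ at time $a_d$ and the term $-x_{dj}$ at time $b_d$. Sort the events of $A$ by time. The contribution of the fractional variables to the load of $A$ at any time is the sum of a prefix of this list.

Cut each list into groups of $8L$ consecutive events, leaving at most one incomplete group at the end. Require that the sum of every complete group keeps its current value. This gives at most $2UL/(8L)=U/4$ equations. Also require that the variables of each demand sum to $1$. This gives at most $U/2$ further equations, since a demand cannot have exactly one fractional variable.

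Move to a cheapest vertex of the polytope defined by these equations and the bounds $0\le x_{dj}\le1$. At most $3U/4$ variables remain fractional. Every prefix consists of complete groups and fewer than $8L$ further events, so its sum changes by at most $8L$. After at most $1+\log_{4/3}(Nq)$ phases, all variables are integral. ∎

From now on, let
$$L=1+\lceil\log_2q\rceil,\qquad B=\big\lceil 8L^2\big(1+\log_{4/3}(3\omega^2q)\big)\big\rceil .$$
Let $\mathcal A$ be the family of dyadic ranges of classes. Each class lies in at most $L$ of them, and each set $\{1,\dots,j\}$ is a disjoint union of at most $L$ of them. On a block, Lemma 4 thus changes each $\ell_j$ and each $\ell_{\le j}$ by at most $B$.

**Lemma 5.** *Given a fractional assignment $x$ of a block, one can find in polynomial time an integral assignment $\sigma$ of the block such that, for all $j$ and $t$,*

*(a) $\ell_j(\sigma,t)\le\ell_j(x,t)+3B$, and*

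*(b) $\ell_{\le j}(\sigma,t)\le\ell_{\le j}(x,t)$.*

*Proof.* Let $F_j(x,t)$ be the part of $\ell_{\le j}(x,t)$ that comes from demands with $\mu_d>j$. The other part is the number of active demands with $\mu_d\le j$, which is the same for all assignments.

For $j=1,\dots,q-1$, modify the current assignment as follows. If $\mu_d>j$, let $y_d$ be the mass of $d$ on the classes $1,\dots,j$. Otherwise let $y_d=0$. Apply Lemma 2 with $b=B$ and $f(t)=\min\{B,y(t)\}$. For every $d$, move mass $z_d$ from the classes $1,\dots,j$ to class $j+1$.

Call the result $x'$. Each class receives mass in at most one step, and no step increases any $F_i$. Hence
$$\ell_j(x',t)\le\ell_j(x,t)+2B,\qquad F_j(x',t)\le\max\{0,\ F_j(x,t)-B\}.$$

Round $x'$ to $\sigma$ by Lemma 4. Then (a) holds. If $F_j(x',t)=0$, then $F_j(\sigma,t)=0$, because $\sigma$ stays within the support of $x'$. Otherwise,
$$F_j(\sigma,t)\le F_j(x',t)+B\le F_j(x,t).$$
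In both cases (b) follows. ∎

### 4.2 Renewing the Reserve

We treat the odd layers and the even layers as two separate families. Fix one family and a fractional assignment $x$. We build an integral assignment $\rho$ of this family, processing its layers in increasing order and each layer block by block.

Let $K=6B+1$. Counting only the demands of this family that have already been processed, define the *reserve* and the *surplus*
$$R_j(t)=K+\ell_j(x,t)-\ell_j(\rho,t),\qquad G_j(t)=\sum_{i\le j}\big(R_i(t)-K\big).$$
In particular, $G_0=0$. We maintain the invariant
$$R_j(t)\ge0\quad\text{and}\quad G_j(t)\ge0\qquad\text{for all } j,t, \tag{2}$$
which holds initially.

When a block with window $Z$ is reached, all $R_j$ and $G_j$ are constant on $Z$, by properties 2 and 3 of Lemma 3. Denote these constants by $R_j$ and $G_j$.

**Algorithm 1.** This algorithm assigns one block. All loads in it refer to that block alone.

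1. Compute $\sigma$ by Lemma 5.
2. For each $j$, apply Lemma 2 to the indicator vector of $\sigma^{-1}(j)$, with $b=3B$ and
$$f(t)=\max\{0,\lceil\ell_j(\sigma,t)-\ell_j(x,t)\rceil\}.$$
This selects a set $S_j\subseteq\sigma^{-1}(j)$. Split $S_j$ into exactly $6B$ chains, some of which may be empty.
3. Set $\rho(d)=\sigma(d)$ for every demand that lies in no $S_j$.
4. Start with an empty waiting list. For $j=q,q-1,\dots,1$:
   - Add the chains of $S_j$ to the list.
   - Remove $\lfloor R_j\rfloor$ chains from the list, or all of them if there are fewer.
   - Set $\rho(d)=j$ for the demands in the removed chains.

**Theorem 3.** *Given any fractional assignment $x$, one can find in polynomial time an integral assignment $\rho$, respecting all bounds $\mu_d$, with*
$$\ell_j(\rho,t)\le\ell_j(x,t)+12B+2\qquad\text{for all } j,t.$$

*Proof.* We show that Algorithm 1 assigns the whole block and preserves (2). Step 2 is valid, since $f(t)\le3B$ by Lemma 5(a), and $f(t)\le\ell_j(\sigma,t)$.

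Let $v_j$ be the length of the waiting list when Step 4 reaches class $j$, before the chains of $S_j$ are added. Let $v_0$ be its final length. Then $v_q=0$ and
$$v_{j-1}=\max\{0,\ v_j+K-1-\lfloor R_j\rfloor\}.$$
We claim that $v_j\le G_j$ for all $j$. This holds for $j=q$ by (2). If it holds for $j$, then
$$v_j+K-1-\lfloor R_j\rfloor\le G_j+K-R_j=G_{j-1}.$$
Since also $G_{j-1}\ge0$, it holds for $j-1$.

In particular $v_0=0$, so every chain is assigned. A chain of $S_j$ receives a class no worse than $j$, so $\rho(d)\le\sigma(d)\le\mu_d$.

Nothing changes outside $Z$, so let $t\in Z$. By the choice of $f$, the demands assigned to class $j$ in Step 3 have load at most $\ell_j(x,t)$. Step 4 adds at most $\lfloor R_j\rfloor$. The new reserve is therefore at least $R_j-\lfloor R_j\rfloor\ge0$.

Exactly $v_j$ chains move from classes worse than $j$ into the classes $1,\dots,j$. By Lemma 5(b),
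$$\ell_{\le j}(\rho,t)\le\ell_{\le j}(\sigma,t)+v_j\le\ell_{\le j}(x,t)+G_j .$$
So the new surplus is nonnegative as well, and (2) is preserved.

At the end, $R_j(t)\ge0$ says that the family exceeds its fractional load in class $j$ by at most $K$. The two families together exceed it by at most $2K=12B+2$. ∎

### 4.3 Merging Classes

List the vehicles from best to worst and cut the list into *groups* of $\kappa$, the last of which may be smaller. The *merged instance* has these groups as its classes. The bound of a demand is the group that contains the last vehicle it accepts.

**Lemma 6.** *Every solution of (1) induces a solution of (1) for the merged instance. An allocation of the merged instance with $e$ additional vehicles per group yields an allocation of the original instance with $\kappa+e\lceil m/\kappa\rceil$ spare vehicles.*

*Proof.* For the first claim, spread the mass on each class evenly over its vehicles and sum over each group.

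For the second claim, note that a demand allocated to group $\gamma\ge2$ accepts every vehicle of group $\gamma-1$. Hand the schedules of group $\gamma$ to the vehicles of group $\gamma-1$. Hand the schedules of group $1$ and of all additional vehicles to spare vehicles. ∎

**Theorem 4.** *A deterministic polynomial-time algorithm allocates all demands of any LP-feasible instance using*
$$O\big(\min\{q\log^3m,\ \sqrt m\log^{3/2}m\}\big)$$
*spare vehicles.*

*Proof.* Solve (1). Both in the original instance and in any merged instance, the number of classes and $\omega$ are at most $m$. So Theorem 3 needs at most $e=O(\log^3m)$ additional vehicles per class.

Applying it directly and using spare vehicles for the additional ones gives the bound $qe$. Applying it to the merged instance with $\kappa=\lceil\sqrt{em}\,\rceil$ gives at most $2\sqrt{em}+e+1$ by Lemma 6. ∎

Theorems 2 and 4 together give the bounds on $s(q,m)$ stated in Section 1.3.

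## 5. Costs and Unordered Classes

### 5.1 Arbitrary Costs

Now let each demand accept an arbitrary set of classes at arbitrary costs, and possibly a taxi, which has no capacity limit. We call the accepted classes and the taxi its *options*. Intervals remain independent of the vehicle. The next theorem shows that the polylogarithmic reserve of Theorem 3 depends on the hierarchy.

**Theorem 5.** *Given a solution $x$ of (1), one can find in polynomial time an allocation that costs no more than $x$ and uses at most $\min\{q,\,O(\log(2nq))\}$ additional vehicles of each class. For every $q\ge2$, there is an LP-feasible instance in which every allocation needs at least $(q-3)/4$ additional vehicles of some class.*

*Proof.* The logarithmic bound follows from Lemma 4, with the taxi as an extra class and $\mathcal A$ consisting of the single vehicle classes.

For the bound $q$, choose $r$ with $2^r>nq$. Round every variable down to a multiple of $2^{-r}$, and give each demand's remainder to its cheapest option. The cost does not increase, and each load grows by less than $1$.

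Then proceed for $i=r,\dots,1$. Each demand has an even number of options whose value is an odd multiple of $2^{-i}$. Pair these options up. For each pair $\{j,j'\}$, consider the demands in which it occurs. Interval matrices are totally unimodular, so we can give these demands signs whose sum at every time lies in $\{-1,0,1\}$. Shift mass $2^{-i}$ between $j$ and $j'$ according to the signs, reversing all signs of this pair if the cost would increase.

After step $i$, all values are multiples of $2^{-(i-1)}$. Each class occurs in at most $q$ pairs, so its load changes by at most $q2^{-i}$ in this step. The total increase is less than $q+1$. The final loads are integers, so they are at most $k_j+q$.

For the lower bound, we unfold the carpool adversary [1] into a binary tree. Each node has a time interval and a vector $\delta\in\mathbb Z^q$ with sum zero. The root has $\delta=0$. A node is a leaf if $\max_j\delta_j\ge(q-1)/2$.

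At any other node, two entries $\delta_j,\delta_{j'}$ are equal, because $q$ distinct integers with sum zero have maximum at least $(q-1)/2$. Create a demand on the node's interval that accepts only $j$ and $j'$. Give the two halves of the interval to two children. In one child, $\delta_j$ increases and $\delta_{j'}$ decreases by $1$. In the other child, the reverse happens. The quantity $\|\delta\|^2$ grows by $2$ per level and is bounded on inner nodes, so the tree is finite.

Let every class have $k$ vehicles, where $k$ is the depth of the tree. Split each demand equally between its two classes. At each leaf, let $\varphi_j$ be the resulting half-integral load of class $j$. Add $\lfloor k-\varphi_j\rfloor$ demands on the leaf's interval that accept only class $j$. The instance is LP-feasible.

Given any allocation, descend from the root, always entering the child in which the entry of the chosen class increases. At the leaf reached, some class $j$ has load
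$$\varphi_j+\delta_j/2+\lfloor k-\varphi_j\rfloor\ \ge\ k+(q-3)/4. \qquad ∎$$

### 5.2 Taxis and Fleet Composition

**Corollary 1.** *In a hierarchical instance, let all accepted vehicles cost zero and let each demand have an arbitrary taxi fare. In polynomial time one can find an allocation that costs at most the optimum of the relaxation and uses $O\big(\min\{m^{2/3},\sqrt{m\log(mn)}\}\big)$ spare vehicles.*

*Proof.* Lemma 6 remains valid with taxis and leaves their costs unchanged. By Theorem 5,
$$\kappa+\lceil m/\kappa\rceil\cdot\min\{\lceil m/\kappa\rceil,\ O(\log(mn))\}$$
spare vehicles suffice. Take $\kappa$ to be the smaller of $\lceil m^{2/3}\rceil$ and $\lceil\sqrt{m\log(mn)}\,\rceil$. ∎

By Theorem 1, the exponent $1/2$ is again optimal when $n$ is polynomial in $m$, unless P = NP.

In max-coloring, the fleet is still to be bought. Each demand has a positive weight, and a vehicle costs the largest weight among the demands it serves. Theorem 3 gives an additive guarantee whose running time, unlike that of [15], involves no accuracy parameter.

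**Corollary 2.** *Max-coloring of interval graphs with largest weight $W$ and $\omega\ge2$ admits a polynomial-time algorithm with cost at most*
$$\mathrm{OPT}+O\big(\sqrt{W\cdot\mathrm{OPT}}\,\log^{3/2}\omega+W\log^3\omega\big).$$

*Proof.* Serve the demands lighter than $W/\omega$ separately, at cost at most $W$. For $\varepsilon\in\{1,1/2,\dots,1/\omega\}$, create a class for each price $p_j=W(1+\varepsilon)^{1-j}$ that is at least $W/\omega$. There are $O(\omega\log\omega)$ such classes. A demand accepts the classes whose price is at least its weight.

Minimize $\sum_jp_jk_j$ subject to (1), with the $k_j$ as real variables. The optimum is at most $(1+\varepsilon)\mathrm{OPT}$. Theorem 3 adds at most $e=O(\log^3\omega)$ vehicles per class, at total cost at most $eW(1+1/\varepsilon)$.

Return the best solution over all $\varepsilon$. The choice $1/\varepsilon=\lceil\sqrt{\mathrm{OPT}/(eW)}\,\rceil$ is available because $\mathrm{OPT}\le\omega W$, and it gives the claimed bound. ∎

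## 6. Conclusion and Outlook

For hierarchical fleets with vehicle-independent journey intervals, the number of spare vehicles needed is $\sqrt m$ up to logarithmic factors when measured against the relaxation. No polynomial-time algorithm improves the exponent unless P = NP. Upgrades are what makes the rounding work, since they allow a borrowed vehicle to be repaid with a better one.

Two gaps remain. The first is the factor $\log^{3/2}m$ between Theorems 2 and 4. The second concerns taxi fares: for unbounded $n$, the exponent lies between $1/2$ and $2/3$, because Lemma 5 may increase costs. Our constants are not optimized, and we have not evaluated the algorithm computationally.
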